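# Sharp Directions, Cheap Noise: The Optimal Error Floor of Private Zeroth-Order Fine-tuning Over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pAirZero* method of Cai et al. fine-tunes a model by aggregating one noisy directional derivative per round over the air. Its convergence theorem multiplies all channel and privacy noise by the Hessian trace. We replace the trace by a smaller resolvent trace, for the same algorithm, last iterate and contraction factor. With Polyak–Łojasiewicz (PL) constant $M$ and noise variance $\sigma^2$, the error floor after $T$ rounds becomes $O(\Lambda\sigma^2/(M^2T))$. Here $\Lambda$ sums the positive Hessian eigenvalues after clipping each at $\nu$, where $\nu\ge M$ bounds the negative curvature. One may take $\nu=M$ for convex losses, and for every PL loss with Lipschitz Hessian once the noise is below a dimension-free threshold. The floor is then minimax optimal and improves the trace bound by up to the condition number. The resulting private error is optimal up to a factor $\log(1/\delta)$. We also give a nested variant that reaches nearly the same floor in polynomially fewer rounds.

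## I. Introduction

Zeroth-order (ZO) optimization lets an edge device fine-tune a large language model with forward passes alone. Cai et al. [1] combined it with over-the-air aggregation, so that one scalar is sent per round and receiver noise supplies differential privacy (DP). Their guarantee is independent of the model dimension, but depends on the Hessian trace. This affects all three resources of the system:

- **Privacy:** The error floor is proportional to the trace, so a few large eigenvalues make privacy appear expensive.
- **Communication:** The number of rounds is proportional to the same trace.
- **Memory:** Preconditioning could remove large eigenvalues, but clients have no room for curvature matrices.

Noise that enters along a sharp direction should be removed by the next few steps. For a quadratic loss, diagonalization confirms this. For a general loss the eigenvectors move with the iterate, and that argument fails. We instead measure progress by a Moreau envelope whose parameter is proportional to the step size still to be spent. The envelope damps large eigenvalues whatever their eigenvectors are.

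Our contributions are the following.

- **A smaller floor for the same algorithm.** Theorem 1 sharpens the main theorem of [1] under a weaker rank assumption. Theorem 2 shows that, at small noise, only negative curvature near the minimizers matters.
- **Acceleration that tolerates noise.** Theorem 3 shortens the transient while nearly preserving the new floor. It allows nonconvex losses.
- **Optimality.** Theorem 4 gives a closed-form schedule with constant channel gain, and Theorem 5 gives lower bounds.

Sections II–IV cover earlier work, the model and the algorithms. Sections V and VI state the results, Section VII gives examples, and Section VIII concludes. Proofs are in the Appendix.

## II. Related Works

### A. Communication-Efficient Federated Learning

Liu and Simeone [2] used receiver noise as a privacy mechanism, and [1] applied this idea to scalar ZO messages. CORE [3] communicates Gaussian projections of gradients at a cost governed by the Hessian trace. Both [3] and Yue et al. [4] state accelerated rates involving $\operatorname{tr}H^{1/2}$ for quadratics with essentially exact observations. The extension in [4] to general losses has a term linear in the dimension.

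Our nested variant builds on accelerated proximal iterations [5], inexact oracles [6] and the information bound of Russo and Zou [7]. Its recursion is inspired by recursive preconditioning for linear systems [8].

### B. Memory-Efficient Federated Learning

The effective-rank analysis of ZO fine-tuning is due to Malladi et al. [9]. Recent work [10], [11] treats pointwise trace conditions. For least squares, variance bounds in terms of an effective dimension are classical [12].

Davis and Drusvyatskiy [13] introduced the Moreau envelope as a potential for weakly convex stochastic optimization. Envelopes also appear in last-iterate bounds [14], and their Hessian trace appears in Langevin sampling [15]. Our schedule combines the plateau of [16] with the linear decay of [17].

### C. Differentially Private Federated Learning

DPZero [18] has nearly dimension-free rates, including under the PL condition, which scale with the trace of a fixed Hessian bound. Ma et al. [19] obtain trace bounds for convex first-order learning. The bounds of [20], [21] use fixed low-dimensional gradient structure. Menart et al. [22] treat weakly convex losses under Łojasiewicz conditions, with dependence on the ambient dimension. Our floor needs neither a fixed subspace nor a fixed Hessian bound.

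## III. System Model

### A. Learning Model

Each of $K$ clients holds $n/K$ records, and $F_k$ is the average of the sample losses $f(\cdot;\xi)$ at client $k$. We minimize $F=\frac1K\sum_kF_k$ over $\mathbb R^d$. Write $G=F-F^*$ and $G^{(t)}=G(w^{(t)})$.

### B. Communication Model

One round is a *probe* at a point $y$. A fresh public direction $z\sim\mathcal N(0,I_d)$ is drawn, and client $k$ computes
$$p_k=\frac{F_k(y+\mu z)-F_k(y-\mu z)}{2\mu},$$
possibly on a mini-batch. The signals are aligned to a common gain $c$. The server obtains and broadcasts
$$\hat p=\frac1K\sum_kp_k+\mathcal N\big(0,(m/Kc)^2\big),$$
where $m^2$ is the receiver noise power $N_0$ plus any received artificial noise power.

As in the analyses of [1], [9], our convergence statements concern the limit $\mu\to0$. The average projection is then $\langle\tilde g,z\rangle$. The batch gradient $\tilde g$ is independent of $z$, has mean $\nabla F(y)$, and has total variance at most $S/b$ for batch size $b$. The noise level of round $t$ is
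$$\sigma_t^2=S/b+\big(m^{(t)}/Kc^{(t)}\big)^2.$$

### C. The Price of Noise in the Existing Bound

For smoothness $L$, effective rank $r$ and step size $\eta=O(1/(Lr))$, Theorem 1 of [1] takes the form
$$\mathbb E G^{(T)}\le(1-M\eta)^TG^{(0)}+O(1)\sum_{t=1}^T(1-M\eta)^{T-t}\eta^2\sigma_t^2\,Lr.\tag{1}$$
The printed statement multiplies the two parts of $\sigma_t^2$, but they must be added. Otherwise a full-batch run started at the minimizer of a quadratic would be unaffected by channel noise. We compare with the corrected form (1). After tuning, its floor is at best of order $Lr\sigma^2/(M^2T)$.

## IV. *pAirZero* and Its Nested Variant

### A. Memory-efficient Model Updates

In round $t$, *pAirZero* probes at $w^{(t-1)}$ and sets
$$w^{(t)}=w^{(t-1)}-\eta_t\hat p^{(t)}z^{(t)}.$$

### B. Communication-efficient Nested Updates

Let $a_0$ be a small absolute constant, and let $L,\nu$ be as in Section V. Define
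$$a_j=2^{-j}a_0,\qquad \rho_0=\frac{a_0^5}{\nu},\qquad\rho_{j+1}=\frac{\rho_j}{1+a_j^{-2}},\qquad \ell_j=2\Big\lceil\frac{64}{a_j}\ln\frac1{a_j}\Big\rceil.$$
Let $J$ be the first index with $L\rho_J\le a_J^5$, and put $P_j=\prod_{i<j}\ell_i$. An epoch with budget $B$ uses $q_j=\lceil B/(2^jP_j)\rceil$.

**Algorithm 1 (nested variant).**

- $\mathrm{Measure}(\pi,q)$ probes at $q$ points drawn independently from $\pi$ and returns $\frac1q\sum_i\hat p_iz_i$.
- $\mathrm{Call}_J(x)$ returns the point mass at $x$.
- For $j<J$, $\mathrm{Call}_j(x)$ sets $a=a_j$ and $\hat y_0=\hat v_0=x$. For $0\le k<\ell_j$ it computes
$$\begin{aligned}
\hat x_k&=(4\hat y_k+a\hat v_k)/(4+a),\qquad \pi_k=\mathrm{Call}_{j+1}(\hat x_k),\\
\hat d_k&=\rho_{j+1}\mathrm{Measure}(\pi_k,q_{j+1})+a^2(\hat x_k-x),\\
\hat y_{k+1}&=\hat x_k-\tfrac14\hat d_k,\qquad \hat v_{k+1}=(1-\tfrac a4)\hat v_k+\tfrac a4\hat x_k-\tfrac1{2a}\hat d_k.
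\end{aligned}$$
 It returns the uniform mixture of the $\pi_k$ with $k\ge\ell_j/2$.
- An epoch computes $\pi=\mathrm{Call}_0(w)$ and sets $w\leftarrow w-\rho_0\mathrm{Measure}(\pi,q_0)$. The last epoch instead outputs a draw from $\pi$.

Every point is $w$ plus a known combination of the current epoch's directions. A client that regenerates directions therefore needs one model copy and a list of scalars.

### C. Privacy-preserving Gradient Sharing

A protocol is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A)\le e^\epsilon\mathbb P'(\mathcal A)+\delta$ for every transcript event $\mathcal A$ and all datasets differing in one record. The transcript includes the directions, which are drawn honestly. All tuning parameters are public.

**Lemma 1 (Privacy Loss Bound).** *Suppose $f(\cdot;\xi)-f(\cdot;\xi')$ is $\Gamma$-Lipschitz for all records $\xi,\xi'$, and let $T\ge2\ln(1/\delta)$. Any protocol of at most $T$ full-batch probes is $(\epsilon,\delta)$-DP if, in every round,*
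$$\sigma_t^2\ge\sigma_{\rm dp}^2:=\frac{2T\Gamma^2(\epsilon+2\ln(1/\delta))}{n^2\epsilon^2}.$$

*Proof.* See Appendix A.

The lemma holds for every $\mu$ and needs no bound on the projections.

## V. Convergence and Optimality Gap Analysis

Let $\lambda_i(w)$ be the eigenvalues of $\nabla^2F(w)$, and let $\lambda^+=\max\{\lambda,0\}$. The letter $C$ denotes absolute constants.

**Assumption 1 (Smoothness).** $F$ is $C^2$ and $\|\nabla^2F\|_{\rm op}\le L$.

**Assumption 2 (PL property).** $\|\nabla F\|^2\ge2MG$, where $0<M\le L$.

**Assumption 3 (Pointwise trace).** $\sum_i\lambda_i^+(w)\le\tau$ for all $w$, where $\tau\ge L$.

The effective-rank assumption of [1] implies Assumption 3 with $\tau=Lr$.

Fix $\nu\in[M,L]$ and $u\in(0,\infty]$ such that $\nabla^2F\succeq-\nu I$ on $\mathcal U=\{G<u\}$. The choice $\nu=L$, $u=\infty$ is always available. Define the *resolvent trace* and the *clipped trace* by
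$$\tau(s)=\max\Big\{\frac L{1+sL},\ \sup_{w\in\mathcal U}\sum_i\frac{\lambda_i^+(w)}{1+s\lambda_i^+(w)}\Big\},\qquad
\Lambda=\max\Big\{\nu,\ \sup_{w\in\mathcal U}\sum_i\min\{\lambda_i^+(w),\nu\}\Big\}.$$
Both are at most $\tau$. The function $s\tau(s)$ is nondecreasing, and termwise comparison gives
$$\tau(s)\le\Lambda/(\nu s)\qquad(0<s\le1/\nu).\tag{2}$$
For deterministic step sizes, put $R_t=\sum_{i=t+1}^T\eta_i$ and $s_t=\frac18\min\{R_t,1/\nu\}$.

**Theorem 1 (Optimality Gap Bound of *pAirZero*).** *Under Assumptions 1–3 with $u=\infty$, let $0<\eta_t\le1/(18\tau)$ and $\Pi_t=\prod_{i=t+1}^T(1-M\eta_i)$. Then*
$$\mathbb EG^{(T)}\le\Pi_0G^{(0)}+3\sum_{t=1}^T\Pi_t\,\eta_t^2\sigma_t^2\,\tau(s_t).\tag{3}$$

*Proof.* See Appendix B.

Bounding $\tau(s_t)$ by $Lr$ recovers (1). By (2), however, every round with $R_t\ge1/\nu$ has $\tau(s_t)\le8\Lambda$, no matter how large the top eigenvalues are. The next theorem makes this gain available to strongly nonconvex losses.

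**Theorem 2 (Only Local Negative Curvature Matters).** *There is an absolute constant $c_0>0$ with the following property. Under Assumptions 1–3 with $u<\infty$ and full batches, suppose that*
$$\eta_t\le\frac{c_0}\tau,\qquad\eta_t\sigma_t^2\le\frac{c_0M\nu u}{L\tau}\qquad\text{for all }t.$$
*Then (3) holds from every starting point, with $\Pi_t=\prod_{i=t+1}^T(1-M\eta_i/2)$. If $\nabla^2F$ is $L_2$-Lipschitz in operator norm, one may take $\nu=M$ and $u=2M^3/(3L_2^2)$.*

*Proof.* See Appendix C.

The nested variant also uses the negative eigenvalues. For $p\in(0,1]$, put
$$\Lambda_p=\nu^{1-p}L^p+\sup_w\sum_i\min\big\{|\lambda_i(w)|,\ \nu^{1-p}|\lambda_i(w)|^p\big\}.$$

**Theorem 3 (Optimality Gap Bound of the Nested Variant).** *For each $\varsigma\in(0,\frac12]$ there is a constant $C_\varsigma$, depending only on $\varsigma$, with the following property. Under Assumptions 1 and 2 with $u=\infty$ and $\sigma_t\le\sigma$, the budgets can be chosen so that Algorithm 1 uses at most $T$ rounds and its output satisfies*
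$$\mathbb EG\le6\exp\Big(-\frac{MT}{C_\varsigma\Lambda_{1/2+\varsigma}}\Big)G^{(0)}+\frac{C_\varsigma\Lambda_\varsigma\sigma^2}{M^2T}.$$

*Proof.* See Appendix D.

A large eigenvalue enters the transient with exponent $\frac12+\varsigma$, but enters the floor only with exponent $\varsigma$.

## VI. Closing the Optimality Gap via Step-Size and Power Control

### A. A Closed-form Schedule

We represent the power budget by a cap $c\le c_{\max}$ on the gain.

**Theorem 4 (Closed-form Schedule).** *Let $T=2H$ with $H\ge i_0\ge1$, and run pAirZero with*
$$\eta_t=\frac4{M\,(i_0+(t-H)^+)}\min\Big\{1,\frac{T+1-t}H\Big\}.$$
*Suppose $\sigma_t\le\sigma$ and the hypotheses of Theorem 1 or Theorem 2 hold. (For the step sizes in Theorem 1, $i_0\ge72\tau/M$ suffices.) Then*
$$\mathbb EG^{(T)}\le e^{-T/i_0}G^{(0)}+\frac{C\Lambda\sigma^2}{M^2T}.\tag{4}$$
*In the setting of Lemma 1, take the constant gain $c=\min\{c_{\max},\sqrt{N_0}/(K\sigma_{\rm dp})\}$ and no artificial noise. The run is then $(\epsilon,\delta)$-DP, and the last term of (4) is at most*
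$$\frac{C\Lambda}{M^2}\Big(\frac{\Gamma^2(\epsilon+\ln(1/\delta))}{n^2\epsilon^2}+\frac{N_0}{K^2c_{\max}^2T}\Big).\tag{5}$$

*Proof.* See Appendix E.

Here the noise condition of Theorem 2 requires $T/i_0$ times the bracket in (5) to be at most a small constant times $M^2\nu u/(L\tau)$. The ratio $T/i_0$ need only be logarithmic in the target accuracy, and the condition does not involve $d$.

### B. Lower Bounds

**Theorem 5 (Converse).** *Let $k\le d$, $w^{(0)}=0$ and $F_\vartheta(w)=\frac M2\|w_{1:k}-\vartheta\|^2$.*

*(i) Draw $\vartheta\sim\mathcal N(0,\frac{2G_0}{Mk}I_k)$, so that $\mathbb EG^{(0)}=G_0$. Every method using $T$ probes with channel noise variance $\sigma^2>0$ has*
$$\mathbb EG\ge\max\Big\{\Big(1-\frac Tk\Big)G_0,\ \Big(\frac1{G_0}+\frac{2MT}{k\sigma^2}\Big)^{-1}\Big\}.$$

*(ii) Let $\epsilon\le1$ and $\delta=o(1/n)$. There are sample losses as in Lemma 1, whose averages equal some $F_\vartheta$ up to a constant, on which every $(\epsilon,\delta)$-DP algorithm has worst-case expected gap*
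$$\Omega\Big(\frac{\Gamma^2}M\min\Big\{1,\frac k{n^2\epsilon^2}\Big\}\Big).$$

*Proof.* See Appendix F.

These losses have $\nu=M$ and clipped trace $kM$. Take $k=\lfloor\Lambda/M\rfloor$. For $\nu=M$, the floor in (4) is then optimal up to a constant whenever it is below the initial gap. The privacy term in (5) is optimal up to $\log(1/\delta)$ whenever $k\le n^2\epsilon^2$.

## VII. Examples

Let $\nu=M$ and $\kappa=L/M$. In Table I, "floor" is the coefficient of $\sigma^2/(MT)$, and "rounds" is the cost of halving the transient. Eigenvalues are ordered by magnitude, $\varsigma$ is small, and constants depend only on $\alpha$ and $\varsigma$. The polynomial rows follow by splitting the sums at $i=\kappa^{1/\alpha}$.

**Table I. Orders of the bounds.**

| Hessian at each point | Bound (1): floor and rounds | Theorem 4: floor | Theorem 3: floor | Theorem 3: rounds |
|---|---|---|---|---|
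| rank at most $r$ | $r\kappa$ | $r$ | $r\kappa^\varsigma$ | $r\kappa^{1/2+\varsigma}$ |
| $\lvert\lambda_i\rvert\le Li^{-\alpha}$, $1<\alpha<2$ | $\kappa$ | $\kappa^{1/\alpha}$ | $\kappa^{1/\alpha}$ | $\kappa^{1/\alpha}$ |
| $\lvert\lambda_i\rvert\le Li^{-\alpha}$, $\alpha\ge2$ | $\kappa$ | $\kappa^{1/\alpha}$ | $\kappa^{1/\alpha}$ | $\kappa^{1/2+\varsigma}$ |

Theorem 5, with $k=r$ or $k=\lfloor\kappa^{1/\alpha}\rfloor\le d$, shows that the floor of Theorem 4 is optimal in every row. In the middle row, the nested variant attains both the optimal floor and the optimal number of rounds for a constant-factor reduction.

## VIII. Concluding Remarks

The noise sensitivity of *pAirZero* is controlled by the clipped trace. When $\nu=M$, each sharp direction costs no more than a direction of curvature $M$, and this is optimal.

We do not prove that the dependence on $\nu$ is optimal when $\nu\gg M$. If $\nu$ is comparable to $L$, our bounds give no gain in order over (1). The constants in Theorem 3 are very large. Transmit power enters only through $c_{\max}$, and we report no experiments.

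## Appendix

We use two standard Gaussian facts. First, if $Z\sim\mathcal N(0,\Sigma)$ and $\Psi\in C^2$ has bounded Hessian, then
$$\mathbb E\Psi(x+Z)-\Psi(x)=\tfrac12\int_0^1\mathbb E\operatorname{tr}\big[\Sigma\nabla^2\Psi(x+\sqrt\vartheta Z)\big]\,d\vartheta.\tag{6}$$
Second, a centered $s$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$. Averaging over $\lambda\sim\mathcal N(0,\beta)$ gives
$$\mathbb Ee^{\beta X^2/2}\le(1-\beta s^2)^{-1/2}\qquad(\beta s^2<1).\tag{7}$$
We write $\operatorname{tr}_+$ for the sum of the positive eigenvalues. It is subadditive on symmetric matrices.

### A. Proof of Lemma 1

Fix two adjacent datasets and the past transcript. The means of $\hat p$ differ by an odd, $(\Gamma/n)$-Lipschitz function $X(z)$. Put $\lambda=2\ln(1/\delta)/\epsilon$ and
$$x=\frac{\lambda(\lambda+1)\Gamma^2}{n^2\sigma_t^2}\le\frac{\ln(1/\delta)}T\le\frac12.$$
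By (7), the likelihood ratio of this round has conditional $\lambda$-th moment
$$\mathbb E\exp\big(\lambda(\lambda+1)X^2/(2\sigma_t^2)\big)\le(1-x)^{-1/2}\le e^x.$$
The full likelihood ratio therefore has $\lambda$-th moment at most $1/\delta$. By Markov's inequality, it exceeds $e^\epsilon$ with probability at most $e^{-\lambda\epsilon}/\delta=\delta$. This is the moment argument of [23]. ∎

### B. Proof of Theorem 1

**Step 1: One probe.** Let $x^+=x-\eta\hat pz$ and $V=\|\nabla F(x)\|^2+\sigma^2$. Write $z=z_\parallel e+z_\perp$, where $e$ is a unit vector along $\tilde g$. Given $\tilde g$, the vector $z_\perp$ is Gaussian with covariance at most $I$ and is independent of $(z_\parallel,\hat p)$. With $Y=\hat p^2(1+z_\parallel^2)$,
$$\mathbb E[\hat pz_\parallel e]=\nabla F(x),\qquad\mathbb EY\le4V.$$

Suppose $\Psi\in C^2$ has bounded Hessian and $\operatorname{tr}_+\nabla^2\Psi\le\psi$ pointwise. Apply Taylor's formula along $e$, and then (6) to $z_\perp$. This gives
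$$\mathbb E\Psi(x^+)\le\Psi(x)-\eta\langle\nabla\Psi(x),\nabla F(x)\rangle+\tfrac12\eta^2\mathbb E[Y\bar\psi].\tag{8}$$
Here $\bar\psi$ is the supremum of $\mathbb E_{z_\perp}\psi$ over the *intermediate points* $x-\vartheta\eta\hat pz_\parallel e$ and $x-\eta\hat p(z_\parallel e+\sqrt\vartheta z_\perp)$, for $\vartheta\in[0,1]$.

**Step 2: The envelope.** Put $F_0=F$ and
$$F_s(x)=\min_y\Big\{F(y)+\frac{\|y-x\|^2}{2s}\Big\},\qquad 0<s\le\frac1{8\nu}.$$
For use in Appendix C we allow $u<\infty$, and consider points with $G(x)<\nu u/(4L)$.

Since $\|\nabla F\|^2\le2LG$, the function $\sqrt G$ is $\sqrt{L/2}$-Lipschitz. Hence the closed ball about $x$ of radius $\sqrt{G(x)/(4\nu)}$ lies in $\mathcal U$. This ball contains every minimizer $y$, for every admissible $s$. On it,
$$F(y'')\ge F(y')+\langle\nabla F(y'),y''-y'\rangle-\tfrac\nu2\|y''-y'\|^2.\tag{9}$$
The minimizer is therefore unique and continuous in $x$. The inverse function theorem, applied to $y+s\nabla F(y)=x$, shows that $F_s$ is $C^2$ there, with
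$$g:=\nabla F_s(x)=\nabla F(y),\qquad y=x-sg,\qquad\nabla^2F_s(x)=\nabla^2F(y)\big(I+s\nabla^2F(y)\big)^{-1}.\tag{10}$$
In particular, $\operatorname{tr}_+\nabla^2F_s\le\tau(s)$.

Put $Q=(F(x)-F_s(x))/s$, with $Q=\frac12\|g\|^2$ when $s=0$. Then
$$\langle g,\nabla F(x)\rangle\ge Q+\tfrac7{16}\|g\|^2,\qquad Q\ge\tfrac7{16}\|g\|^2,\qquad MG(x)\le\tfrac18Q+\tfrac9{16}\|g\|^2.\tag{11}$$
The first two bounds are (9) between $x$ and $y$, in the two orders. The third follows from $G(x)=sQ+\frac s2\|g\|^2+G(y)$ and the PL property at $y$.

For $s<s'\le1/(8\nu)$, insert (9), expanded at $y$, into the definition of $F_{s'}$:
$$F_{s'}(x)\ge F(y)+\frac{s^2}{2s'}\|g\|^2+\min_v\Big\{\Big(1-\frac s{s'}\Big)\langle g,v\rangle+\frac{\|v\|^2}{4s'}\Big\}.$$
Evaluating the minimum yields
$$0\le F_s(x)-F_{s'}(x)\le(s'-s)\|g\|^2.\tag{12}$$

**Step 3: The potential.** Put $\omega_s=\tau(s)/(8\tau)\le\frac18$ and
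$$\Psi_s=(1-\omega_s)F_s+\omega_sF-F^*.$$
Then $0\le\Psi_s\le G$, $\Psi_0=G$ and $\operatorname{tr}_+\nabla^2\Psi_s\le\frac98\tau(s)$.

Take $s=s_t$, $s'=s_{t-1}$ and $\eta=\eta_t$, so that $0\le s'-s\le\eta/8$. Since $s\tau(s)$ is nondecreasing, $(\omega_s-\omega_{s'})s\le\omega_s(s'-s)$. By (12),
$$\Psi_s-\Psi_{s'}=(1-\omega_{s'})(F_s-F_{s'})+(\omega_s-\omega_{s'})sQ\le\tfrac\eta8\|g\|^2+\tfrac\eta{64}Q.$$
By (11),
$$\langle\nabla\Psi_s,\nabla F\rangle\ge\tfrac78\big(Q+\tfrac7{16}\|g\|^2\big)+\omega_s\|\nabla F\|^2.$$
The step-size condition gives $\frac94\tau(s)\eta\le\omega_s$. Combining these facts with the last two bounds in (11),
$$\begin{aligned}
\Psi_s-\eta\langle\nabla\Psi_s,\nabla F\rangle+\tfrac94\tau(s)\eta^2\|\nabla F\|^2
&\le\Psi_{s'}-M\eta G-\eta\big(\tfrac{47}{64}Q-\tfrac{39}{128}\|g\|^2\big)\\
&\le\Psi_{s'}-M\eta G.
\end{aligned}\tag{13}$$
For $u=\infty$, (8), (13) and $\Psi_{s'}\le G$ give
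$$\mathbb E\Psi_{s_t}(w^{(t)})\le(1-M\eta_t)\,\mathbb E\Psi_{s_{t-1}}(w^{(t-1)})+\tfrac94\eta_t^2\sigma_t^2\tau(s_t).$$
Iterating and using $s_T=0$ proves (3). ∎

### C. Proof of Theorem 2

Put $u_0=\nu u/(8L)$, $\theta=\min\{1,G/u_0\}$ and $\chi=((1-G/u_0)^+)^3$. Then $\theta\le1-\chi\le3\theta$. Define
$$\tilde\Psi_s=\chi\Psi_s+(1-\chi)G,$$
which equals $G$ wherever $G\ge u_0$. Since $\Psi_s$ is $C^2$ on $\{G<2u_0\}$, the function $\tilde\Psi_s$ is $C^2$ everywhere. Also $0\le\tilde\Psi_s\le G$ and $\tilde\Psi_0=G$.

Let $E=G-\Psi_s\in[0,G]$. By (10) and $G(y)\le G(x)$, we have $\|\nabla E\|\le2\sqrt{2LG}$. With primes denoting derivatives of $\chi$ with respect to $G$,
$$\begin{aligned}
\nabla\tilde\Psi_s&=\chi\nabla\Psi_s+(1-\chi-\chi'E)\nabla F,\\
\nabla^2\tilde\Psi_s&=\chi\nabla^2\Psi_s+(1-\chi-\chi'E)\nabla^2F-\chi'(\nabla F\nabla E^\top+\nabla E\nabla F^\top)-\chi''E\,\nabla F\nabla F^\top.
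\end{aligned}$$
Here $0\le-\chi'\le3/u_0$ and $|\chi''|\le6/u_0^2$, and both vanish for $G\ge u_0$. The Hessian is thus bounded, and
$$\operatorname{tr}_+\nabla^2\tilde\Psi_s\le\tfrac98\tau(s)+42\tau\theta.$$

We bound the contribution of $42\tau\theta$ to (8). Taylor's formula and (6) give $\mathbb E_{z_\perp}G\le2G(x)+\tau\eta^2Y$ at every intermediate point. At those points, therefore,
$$\mathbb E_{z_\perp}\theta\le2\theta(x)+\min\{1,\tau\eta^2Y/u_0\}.$$
With full batches, $\hat p$ is Gaussian, so $\mathbb EY^2\le CV^2$. Also $\tau\eta^2\|\nabla F\|^2\le G$. The contribution is at most
$$C\tau\eta^2\big(\|\nabla F\|^2+\sigma^2\big)\Big(\theta+\frac{\tau\eta^2\sigma^2}{u_0}\Big)\le\tfrac14\eta\theta\|\nabla F\|^2+\tfrac12M\eta G+\tfrac14M\eta^2\sigma^2,\tag{14}$$
with all functions evaluated at $x$. The inequality follows, for small $c_0$, by expanding the product and using $\tau\eta\le c_0$, $\tau\eta\sigma^2/u_0\le8c_0M$ and $\theta\le G/u_0$.

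For the remaining terms in (8), discard the nonpositive term $\eta\chi'E\|\nabla F\|^2$. Use (13) with weight $\chi$, and use
$$G-\eta\|\nabla F\|^2+\tfrac94\tau\eta^2\|\nabla F\|^2\le G-M\eta G-\tfrac14\eta\|\nabla F\|^2$$
with weight $1-\chi\ge\theta$. Adding (14) and using $\tau(s)\ge\frac89M$ gives
$$\mathbb E\tilde\Psi_s(x^+)\le(1-M\eta/2)\tilde\Psi_{s'}(x)+3\eta^2\sigma^2\tau(s).$$
Iteration proves the bound.

Finally, suppose the Hessian is $L_2$-Lipschitz and has an eigenvalue $-\lambda<-M$ at $w$. Move a distance $2\lambda/L_2$ along its eigenvector, with the sign that makes the linear term nonpositive. The loss falls by at least $2\lambda^3/(3L_2^2)$. Hence $G(w)>2M^3/(3L_2^2)$. ∎

### D. Proof of Theorem 3

Measurement noise can have Euclidean norm of order $\sqrt d$. The first lemma bounds its effect on gradients, even at points that depend on the noise.

**Lemma 2 (Noise Shifts).** *Let $\phi\in C^2$ have a Hessian of operator norm at most $1$ and nuclear norm at most $D$, where $D\ge1$. For a fixed $\pi$ and scalar $c$, put*
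$$\zeta=c\Big(\mathrm{Measure}(\pi,q)-\int\nabla F\,d\pi\Big),\qquad\gamma=\frac1q\Big(\int\|\nabla F\|^2d\pi+\sigma^2\Big).$$
*For fixed $\bar w$ and $\alpha\in(0,1]$,*
$$|\mathbb E\phi(\bar w+\zeta)-\phi(\bar w)|\le2c^2D\gamma,$$
$$\mathbb E\sup_w\big\{\|\nabla\phi(w+\zeta)-\nabla\phi(w)\|^2-\alpha\|w-\bar w\|^2\big\}\le Cc^2D\gamma/\alpha.$$

*Proof.* Split each direction as in Appendix B. This gives $\zeta=\zeta'+Z$, with $\mathbb E\zeta'=0$ and $\mathbb E\|\zeta'\|^2\le3c^2\gamma$. Condition on everything except the perpendicular components. Then $\zeta'$ is fixed and $Z$ is centered Gaussian with covariance at most $\varrho^2I$, where $\mathbb E\varrho^2\le c^2\gamma$. The first claim follows from (6) and Taylor's formula.

Put $W(w,Z)=\|\nabla\phi(w+Z)-\nabla\phi(w)\|$. The part $\zeta'$ changes gradients by at most $\|\zeta'\|$. After halving $\alpha$, it suffices to prove conditionally that
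$$\mathbb E\sup_w\{W(w,Z)^2-\alpha\|w-\bar w\|^2\}\le CD\varrho^2/\alpha.\tag{15}$$

By (6), the function $w\mapsto\mathbb E\phi(w+Z)-\phi(w)$ is bounded in absolute value by $D\varrho^2/2$. It is 2-smooth, so its squared gradient is at most $4D\varrho^2$. The Gaussian Poincaré inequality bounds the total variance of $\nabla\phi(w+Z)$ by $D\varrho^2$. For fixed $w$, this gives the first bound below, and (7) then gives the second:
$$\mathbb EW(w,Z)^2\le5D\varrho^2,\qquad\mathbb Ee^{W(w,Z)^2/(8\varrho^2)}\le\sqrt2\,e^{5D/4}\le e^{2D}.\tag{16}$$

Let $Z'\sim\mathcal N(0,\varrho'^2I)$ be independent, with $\varrho'^2=12\varrho^2/\alpha$. The triangle inequality gives
$$W(w,Z)\le W(w+Z,Z')+W(w+Z',Z)+W(w,Z').$$
Square and average over $Z'$. Bound the outer terms by (16). For the middle term, use $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$, where $P$ and $P'$ are the laws of $w+Z'$ and $\bar w+Z'$. For all $w$ and $Z$,
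$$W(w,Z)^2\le30D\varrho'^2+\alpha\|w-\bar w\|^2+24\varrho^2\ln\mathbb E_{Z'}e^{W(\bar w+Z',Z)^2/(8\varrho^2)}.$$
Jensen's inequality and (16) prove (15). ∎

Put $D_j=1+2\sup_w\sum_i\min\{1,\rho_j|\lambda_i(w)|\}$. By (10), Lemma 2 applies to $\rho_jF_{\rho_j}$ with $D=D_j$. Assume for now that
$$q_j\ge a_j^{-31}D_j\qquad(0\le j\le J).\tag{17}$$
Define
$$\beta_J=0,\qquad\beta_j=C_1a_j\beta_{j+1}+a_j^{-26}D_{j+1}/q_{j+1},\qquad\nu_j=2\nu+153\nu^2\rho_j.$$
The constants $C$ below do not depend on $C_1$ or $a_0$. We choose $C_1\ge1$ large, and then $a_0$ small. In particular, $\beta_j\le a_j^4$, $\nu_j\le3\nu$ and $\ell_j\le a_j^{-2}$.

**Lemma 3 (Accuracy of a Call).** *For $\pi=\mathrm{Call}_j(x)$, put*
$$g=\int\nabla F\,d\pi,\quad g^*=\nabla F_{\rho_j}(x),\quad V=\|g^*\|^2+\sigma^2,\quad\Delta=a_j^4\|g^*\|^2+\beta_j\sigma^2.$$
*Then:*

- **(I1)** $\mathbb E\|g-g^*\|^2\le\Delta$.
- **(I2)** $F_{\rho_j}(w)\ge F_{\rho_j}(x)+\langle\mathbb Eg,w-x\rangle-\frac{\nu_j}2\|w-x\|^2-\rho_j\Delta$ *for all* $w$.
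- **(I3)** $\mathbb E\int F\,d\pi\le F_{\rho_j}(x)+\rho_j(\|g^*\|^2+\beta_j\sigma^2)$.
- **(I4)** $\mathbb E\int\|\nabla F\|^2d\pi+\sigma^2\le(2+16a_j)V$.

*Proof.* We first show how a lower model passes to an envelope. Suppose $\bar w=x-\rho g^*$ attains the minimum defining $\phi_\rho(x)$, and $\nu''\rho\le\frac12$. Suppose also that
$$\phi(w)\ge\phi(\bar w)+\langle\bar g,w-\bar w\rangle-\tfrac{\nu''}2\|w-\bar w\|^2-\varepsilon\quad\text{for all }w.\tag{18}$$
Substitute $w=\bar w+v+v'$ in the definition of $\phi_\rho(x+v)$. The terms containing $v'$ are at least $\langle\bar g-g^*-\nu''v,v'\rangle+\|v'\|^2/(4\rho)$. Minimizing over $v'$ gives
$$\phi_\rho(x+v)\ge\phi_\rho(x)+\langle\bar g,v\rangle-\tfrac12(\nu''+4\rho\nu''^2)\|v\|^2-\varepsilon-2\rho\|\bar g-g^*\|^2.\tag{19}$$

We use downward induction on $j$. For $j=J$, smoothness gives $\|g-g^*\|\le L\rho_J\|g^*\|$ and $F(x)\le F_{\rho_J}(x)+\rho_J\|g^*\|^2$. These imply (I1), (I3) and (I4). Smoothness and (9) give (18) for $\phi=F$ and $\bar g=g$, with $\nu''=2\nu$ and $\varepsilon=\frac32L\rho_J^2\|g^*\|^2$. Then (19) gives (I2).

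Now let $j<J$. Rescale $F$ and the noise so that $\rho_{j+1}=1$. Write $a=a_j$ and $\ell=\ell_j$, and let $D,q,\beta',\nu'$ be the parameters at depth $j+1$. Put
$$\phi=F_1,\qquad h=\phi+\tfrac{a^2}2\|\cdot-x\|^2.$$
Since $\nu'/a^2\le3a_0^5$, the function $h$ is $(a^2/2)$-strongly convex and 2-smooth. Its minimizer is $\bar w=x-g^*/a^2$, and its minimum is $h^*=F_{\rho_j}(x)$.

**Step 1: Virtual iterates.** Let $g_k=\int\nabla F\,d\pi_k$, with $\pi_k$ from the actual run. Let $g_k+\zeta_k$ be its measurement. Define $x_k,y_k,v_k,d_k$ by the linear recursion of Algorithm 1, with each $\zeta_k$ deleted.

The differences between actual and virtual iterates obey a linear recursion. In each update, the coefficients of the earlier differences have absolute sum at most one. Hence
$$e_k:=\hat x_k-x_k=\sum_{i<k}c_{ki}\zeta_i,\qquad|c_{ki}|\le1/a,$$
with deterministic $c_{ki}$. Put
$$r_k(w)=\phi(w+e_k)-\phi(w),\qquad U_k=\sup_w\{\|\nabla r_k(w)\|^2-a^8\|w-\bar w\|^2\}\ge0.$$
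Let $\bar\gamma$ be the largest expected value of $\gamma$ among the $\ell$ measurements. It is finite because $\nabla F$ grows at most linearly.

Add the shifts $c_{ki}\zeta_i$ one at a time. Apply Lemma 2 conditionally to each, with $\alpha=a^{12}$ and with the center moved by the earlier shifts. Since $\ell\le a^{-2}$, Cauchy–Schwarz gives
$$\mathbb EU_k\le Ca^{-18}D\bar\gamma,\qquad|\mathbb Er_k(w)|\le2a^{-4}D\bar\gamma\quad\text{for each fixed }w.\tag{20}$$

**Step 2: Pathwise estimates.** Put
$$\mathcal L_k=h(y_k)-h^*+\tfrac{a^2}4\|v_k-\bar w\|^2.$$
Each of $x_k,y_k,v_k$ is within $2\sqrt{\mathcal L_k}/a$ of $\bar w$, and $\|x_k-y_k\|^2\le\mathcal L_k$. Smoothness gives $h(x_k)-h^*\le4\mathcal L_k$ and $\|\nabla h(x_k)\|^2\le16\mathcal L_k$. Since $\nabla\phi(x_k)-g^*=\nabla h(x_k)-a^2(x_k-\bar w)$,
$$\|\nabla\phi(\hat x_k)-g^*\|^2\le C(\mathcal L_k+U_k).\tag{21}$$
Integrating $\nabla r_k$ from $\bar w$ gives, for $w\in\{x_k,y_k\}$,
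$$|r_k(w)-r_k(\bar w)|+\|\nabla r_k(w)\|^2\le C(a^2\mathcal L_k+a^{-4}U_k).\tag{22}$$

Let $\mathbb E_k$ condition on the history before the $k$-th inner call. Put $\bar g_k=\mathbb E_kg_k$, $\bar d_k=\mathbb E_kd_k$ and $\varepsilon_k=a^4\|\nabla\phi(\hat x_k)\|^2+\beta'\sigma^2$. The inner bound (I2), evaluated at $w+e_k$, yields
$$\phi(w)+r_k(w)\ge\phi(x_k)+r_k(x_k)+\langle\bar g_k,w-x_k\rangle-\tfrac{\nu'}2\|w-x_k\|^2-\varepsilon_k.\tag{23}$$
Set $\mathcal E_k=C(a^4\|g^*\|^2+\beta'\sigma^2+a^2\mathcal L_k+a^{-4}U_k)$. By (21)–(23) and the inner bound (I1), we have $\varepsilon_k\le\mathcal E_k$, $\mathbb E_k\|d_k-\nabla h(x_k)\|^2\le\mathcal E_k$, and
$$h(w)\ge h(x_k)+\langle\bar d_k,w-x_k\rangle+\tfrac{a^2}4\|w-x_k\|^2-\mathcal E_k\qquad(w\in\{y_k,\bar w\}).\tag{24}$$

**Step 3: Momentum.** Smoothness gives
$$h(y_{k+1})\le h(x_k)-\tfrac1{16}\|d_k\|^2+\tfrac18\|d_k-\nabla h(x_k)\|^2.$$
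Put $\theta=a/4$, so that $\theta(v_k-x_k)=x_k-y_k$. Expanding the square and using convexity,
$$\begin{aligned}
\tfrac{a^2}4\|v_{k+1}-\bar w\|^2\le{}&(1-\theta)\tfrac{a^2}4\|v_k-\bar w\|^2+\theta\tfrac{a^2}4\|x_k-\bar w\|^2+\tfrac1{16}\|d_k\|^2\\
&+\theta\langle d_k,\bar w-x_k\rangle+(1-\theta)\langle d_k,y_k-x_k\rangle.
\end{aligned}$$
Put $\Phi_k=h^*-h(x_k)+\langle\bar d_k,x_k-\bar w\rangle$. Adding the two inequalities and using (24) at $y_k$ gives
$$\mathbb E_k\mathcal L_{k+1}\le(1-\theta)\mathcal L_k+\theta\big(\tfrac{a^2}4\|x_k-\bar w\|^2-\Phi_k\big)+2\mathcal E_k.\tag{25}$$

By (24) at $\bar w$, the bracket is at most $\mathcal E_k$. Absorb $Ca^2\mathcal L_k$ into the contraction. Using (20) and $\mathcal L_0\le2a^{-4}\|g^*\|^2$,
$$\mathbb E\mathcal L_k\le2e^{-ak/8}a^{-4}\|g^*\|^2+C\big(a^3\|g^*\|^2+\beta'\sigma^2/a+a^{-23}D\bar\gamma\big).$$
The inner bound (I4) and (21) now give $\bar\gamma\le(C/q)(a^{-4}V+a^{-23}D\bar\gamma)$. By (17), $\bar\gamma\le Ca^{-4}V/q$. Define
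$$\bar{\mathcal L}=a^3\|g^*\|^2+(\beta'/a+a^{-27}D/q)\sigma^2\le2a^3V.$$
For $k\ge\ell/2$ we have $e^{-ak/8}\le a^8$, and so
$$\mathbb E\mathcal L_k\le C\bar{\mathcal L},\qquad\mathbb E\mathcal E_k\le Ca\bar{\mathcal L},\qquad|\mathbb Er_k(x_k)|+|\mathbb Er_k(w)|\le C\bar{\mathcal L}\tag{26}$$
for each fixed $w$. Our choices of $C_1$ and $a_0$ ensure $Ca^2\bar{\mathcal L}\le\Delta$.

**Step 4: The four bounds.** All averages are over $\ell/2\le k<\ell$.

For (I1), the recursion for $v_k$ gives
$$g_k-g^*=2a(v_k-v_{k+1})+\tfrac{a^2}2(x_k-v_k)-a^2(x_k-\bar w).$$
The first term telescopes, and $\ell\ge1/a$. Averaging gives $\mathbb E\|g-g^*\|^2\le Ca^2\bar{\mathcal L}\le\Delta$.

For (I2), (25) implies $\theta\Phi_k\le\mathcal L_k-\mathbb E_k\mathcal L_{k+1}+2\mathcal E_k$. The average of $\mathbb E\Phi_k$ is therefore at most $C\bar{\mathcal L}$. With $\nu''=\nu'+\nu'^2/a^2\le2\nu'$, we also have
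$$\phi(x_k)-\langle\bar g_k,x_k-\bar w\rangle=\phi(\bar w)-\Phi_k+\tfrac{a^2}2\|x_k-\bar w\|^2,$$
$$\tfrac{\nu'}2\|w-x_k\|^2\le\tfrac{\nu''}2\|w-\bar w\|^2+a^2\|x_k-\bar w\|^2.$$
Insert these into (23), take expectations at a fixed $w$, and average. By (26), this proves (18) with $\bar g=\mathbb Eg$ and $\varepsilon=C\bar{\mathcal L}$.

Now apply (19) with $\rho=a^{-2}=\rho_j-\rho_{j+1}$, for which $\phi_\rho=F_{\rho_j}$. The resulting curvature is at most $\nu'+17\rho\nu'^2\le\nu_j$. The error is at most $C\bar{\mathcal L}\le\rho_j\Delta$. This proves (I2).

The inner bound (I3), together with (21) and (26), gives $\mathbb E\int F\,d\pi_k\le h^*+2\|g^*\|^2+C\bar{\mathcal L}$. This implies (I3).

Finally, (21) and (26) give $\mathbb E\|\nabla\phi(\hat x_k)\|^2+\sigma^2\le(1+2a)V$. Since $(2+8a)(1+2a)\le2+16a$, (I4) follows. ∎

**Cost of an epoch.** The choice of $J$ gives $L\rho_j\ge a_j^7$ for $j\le J$. Termwise comparison then shows, for $p\in(0,1]$,
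$$D_j\le2a_j^{-7}(\nu\rho_j)^p\Lambda_p/\nu,\qquad\text{where}\quad\nu\rho_j\le\prod_{i<j}a_i^2\le2^{-j(j-1)}.$$
Put $\Omega_j=2^{j+1}a_j^{-38}\prod_{i<j}(C_1a_i\ell_i)$. Since $\ln\Omega_j=O((j+1)\ln(j+2))$, the sum $C'_\varsigma=\sum_{j\ge0}\Omega_j2^{-\varsigma j(j-1)}$ is finite.

Taking $p=\frac12+\varsigma$ gives
$$2^jP_ja_j^{-31}D_j\le B_{\min}:=C'_\varsigma\Lambda_{1/2+\varsigma}/\nu.$$
For $B\ge B_{\min}$, condition (17) thus holds, and the epoch uses $\sum_jP_jq_j\le4B$ rounds. Taking $p=\varsigma$ and unrolling $\beta_0$ gives
$$\bar\beta:=\beta_0+\frac{6D_0}{q_0}\le\sum_{j=0}^Ja_j^{-27}\frac{D_j}{q_j}\prod_{i<j}(C_1a_i)\le\frac{C'_\varsigma\Lambda_\varsigma}{\nu B}.$$

**Progress over epochs.** Let $X=F_{\rho_0}(w)-F^*$ and $g^*=\nabla F_{\rho_0}(w)$. By (10) and the PL property, $MX\le\|g^*\|^2\le2X/\rho_0$. Smoothness, Lemma 2, (I1) and (I4) show that one epoch gives
$$\mathbb EX^+\le X-\tfrac{\rho_0}2\|g^*\|^2+\tfrac{\rho_0}2\Delta+\frac{6\rho_0D_0V}{q_0}\le AX+\rho_0\bar\beta\sigma^2,\qquad A=1-\tfrac14M\rho_0.$$
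By (I3), the last epoch outputs a point with expected gap at most $3X+\rho_0\bar\beta\sigma^2$. After $N$ epochs with budgets $B_i$, therefore,
$$\mathbb EG\le4A^NG^{(0)}+\frac{4\rho_0C'_\varsigma\Lambda_\varsigma\sigma^2}\nu\sum_{i=1}^N\frac{A^{N-i}}{B_i}.$$
Choose
$$N=\lfloor T/(8B_{\min})\rfloor,\qquad B_i=B_{\min}+\tfrac T8(1-\sqrt A)A^{(N-i)/2},$$
and output $w^{(0)}$ if $N=0$. At most $T$ rounds are used, and the last sum is at most $32/(T(1-A)^2)$. Substituting $\rho_0=a_0^5/\nu$ proves the theorem. ∎

### E. Proof of Theorem 4

In both cases (3) holds with $\Pi_t=\prod_{i>t}(1-M\eta_i/2)\le e^{-MR_t/2}$. The first $H$ steps give $\Pi_0\le e^{-T/i_0}$.

For $t=H+i$ with $0\le i\le H$,
$$\frac{MR_t}2=\sum_{i'=i+1}^H\frac2{i_0+i'}\Big(1-\frac{i'-1}H\Big)\ge2\ln\frac{i_0+H+1}{i_0+i+1}-2.$$
Thus $\Pi_t\le C(i_0+i)^2/H^2$. With $j=T-t$, the inequality $i_0+H\le2H$ also gives $MR_t\ge j(j+1)/H^2$. We split the sum in (3) into three parts.

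- For $H<t<T$, (2) gives $\tau(s_t)\le16\Lambda H^2/(j+1)^2$. Each $\Pi_t\eta_t^2\tau(s_t)$ is therefore at most $C\Lambda/(MH)^2$.
- For $t=T$, we have $\eta_T^2\tau\le\eta_T\le4\Lambda/(M^2H)$.
- For $t\le H$, we have $MR_t\ge1$, so $\tau(s_t)\le8\Lambda$. Also $\sum_{t\le H}\Pi_t\eta_t^2\le2\Pi_H\eta_1/M\le C/(M^2H)$.

Summing proves (4). The stated gain gives $\sigma^2=\max\{\sigma_{\rm dp}^2,N_0/(Kc_{\max})^2\}$. Lemma 1 then gives privacy, and substitution gives (5). ∎

### F. Proof of Theorem 5

(i) The query point is known to the method. A probe is therefore equivalent to observing $M\langle z_{1:k},\vartheta\rangle+\mathcal N(0,\sigma^2)$. The posterior covariance $\Sigma$ of $\vartheta$ satisfies
$$\Sigma^{-1}=\frac{Mk}{2G_0}I+\frac{M^2}{\sigma^2}\sum_{t=1}^Tz^{(t)}_{1:k}z^{(t)\top}_{1:k},$$
and every output has $\mathbb EG\ge\frac M2\mathbb E\operatorname{tr}\Sigma$. At least $k-T$ eigenvalues of $\Sigma$ equal $2G_0/(Mk)$, which gives the first bound. The second follows from $\mathbb E\operatorname{tr}\Sigma\ge k^2/\mathbb E\operatorname{tr}\Sigma^{-1}$.

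(ii) We use the following bound of Bassily, Smith and Thakurta [24, Lemma 5.1]. For $\epsilon\le1$ and $\delta=o(1/n)$, every $(\epsilon,\delta)$-DP estimator of the mean $\bar\xi$ of $n$ points in $\{\pm k^{-1/2}\}^k$ has, on some dataset, Euclidean error $\Omega(\min\{1,\sqrt k/(n\epsilon)\})$ with probability at least $1/3$.

Take $f(w;\xi)=\frac M2\|w_{1:k}\|^2-\frac\Gamma2\langle\xi,w_{1:k}\rangle$. Differences of these losses are $\Gamma$-Lipschitz, and
$$G(w)=\frac{\Gamma^2}{8M}\Big\|\frac{2M}\Gamma w_{1:k}-\bar\xi\Big\|^2.$$
Apply the cited bound to $2Mw_{1:k}/\Gamma$. ∎
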